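# Multirate ADMM and the Price of Inseparability in Decomposable Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle-point alternating direction method of multipliers (SP-ADMM) solves a decomposable zero-sum game by alternating small local games with one projection for each player. We ask whether a player must project more often because its opponent also has a complicating constraint. We give a multirate version of SP-ADMM with an arbitrary budget of projections for each player. For Lipschitz payoffs, its worst-case duality gap is exactly optimal among all methods, for every pair of budgets. This gap is the sum of the optimal errors of two separate minimization problems, so the coupling is free. For smooth, strongly convex-strongly concave payoffs, each player asymptotically needs at most twice as many projections as it would against an unconstrained opponent. For scalar quadratic blocks, we determine the optimal linear rate for every fixed order of projections. It shows that, with fixed orders, the factor two cannot be lowered below $\coth 1\approx1.313$.

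## I. Introduction

Many zero-sum games are sums of small games that interact only through the players' constraints. Examples include power allocation against a jammer and routing against an adversary. We consider problems of the form

$$\min_{x_a\in\mathcal X_a\cap\mathcal Y_a}\ \max_{x_b\in\mathcal X_b\cap\mathcal Y_b}\ F(x)=\sum_{i=1}^N f_i(x_{a,i},x_{b,i}).\tag{1}$$

For each player $p\in\{a,b\}$, the set $\mathcal Y_p=\prod_i\mathcal X_{p,i}$ collects the local constraints, and $\mathcal X_p$ is a global constraint. All sets are closed and convex, the problem is feasible, and every $f_i$ is continuous and convex-concave.

Karabag, Fridovich-Keil, and Topcu [1] proved the asymptotic convergence of SP-ADMM for such problems. The method accesses $\mathcal X_a$ and $\mathcal X_b$ only through two separate projections. These are the only steps that couple the blocks, and their costs can be very different. One set may be a flow polytope and the other a simplex. SP-ADMM nevertheless performs the two projections equally often.

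The paper [1] also observes that (1) becomes an ordinary decomposable minimization problem when the maximizer has no global constraint. This gives each player a benchmark: the number of projections that it needs against such an opponent. We ask whether both players can meet their benchmarks in the same run. We call the necessary overhead the *price of inseparability*.

We make three contributions. First, we introduce multirate SP-ADMM. Suppose that $F$ is $G_p$-Lipschitz in $x_p$ and that $\mathcal X_p\subseteq\mathcal Y_p$ lies within distance $D_p$ of a feasible starting point. With $K_p$ projections for player $p$, the method has duality gap at most

$$\frac{G_aD_a}{2K_a+1}+\frac{G_bD_b}{2K_b+1}.\tag{2}$$

We prove that (2) is the exact minimax value, even among randomized methods. Second, in the linearly convergent regime, we show that the price is at most two for arbitrary nonlinear payoffs. Third, for scalar quadratic blocks and fixed projection orders, we find the exact trade-off between the two budgets.

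## II. Related Work

*Splitting methods:* ADMM-type methods for multi-block saddle-point problems are studied in [1], [2]. Our method builds on Peaceman–Rachford splitting [3], whose ergodic $O(1/k)$ rate is known [4]. Varying the step sizes to obtain $O(1/k^2)$ rates is also a known idea [5]. For minimization with condition number $\kappa$, Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per iteration [6]. The paper [7] gives tight rates for monotone operators. These results concern a single iteration count.

*Separate oracle counts:* Gradient sliding [8] evaluates the gradients of different terms at different frequencies. Podlipnova et al. [9] determine the optimal gradient counts for saddle-point problems with nonlinear coupling. We count projections instead, and allow the exact local solves that SP-ADMM uses. Random block activation [10] gives another way to update blocks at unequal frequencies.

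The closest algorithm to ours is the multi-timescale primal-dual method of Zhang and Jaillet [11]. It is deterministic and aggregates iterates between the updates of a slow block, as we do. It treats bilinear coupling and updates the primal variable at every iteration. We allow nonlinear coupling and arbitrary budgets for both players, and we obtain exact minimax results in the two budgets.

*Lower bounds:* Hamaguchi, Marumo, and Takeda [12] prove projection lower bounds for a known nonconvex objective. Our hard instances adapt the random chains of [13], [14]. The orders of our one-player lower bounds are familiar from distributed optimization [15], and the constant $1/(2K+1)$ is familiar from Chebyshev bounds for linear equations [16]. To our knowledge, the two-budget value (2), the factor-two guarantee, and the trade-off in Proposition 4 are new.

## III. Notation and Preliminaries

### A. Notation

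Norms are Euclidean, and $\Pi_p$ is the projection onto $\mathcal X_p$. We write $\mathcal X=\mathcal X_a\times\mathcal X_b$ and $\mathcal Y=\mathcal Y_a\times\mathcal Y_b$. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. We omit the subscript $p$ when one player is fixed.

We call $(x,g)$ a *subgradient pair* if $x\in\mathcal Y$, $g_a$ is a subgradient at $x_a$ of $F(\cdot,x_b)$ on $\mathcal Y_a$, and $g_b$ is a subgradient at $x_b$ of $-F(x_a,\cdot)$ on $\mathcal Y_b$. When $\mathcal X\subseteq\mathcal Y$, the duality gap of $z\in\mathcal X$ is

$$\operatorname{gap}(z)=\sup_{u\in\mathcal X}\big[F(z_a,u_b)-F(u_a,z_b)\big].$$

### B. Preliminaries for Counting Projections

A *$(K_a,K_b)$-method* knows $F$, $\mathcal Y$, a starting point $z^0$, and the constants of the problem class. It may randomize and perform arbitrary measurable computations. It learns about $\mathcal X_p$ only by evaluating $\Pi_p$ at no more than $K_p$ points of its choice. It has a *fixed order* if the sequence of projecting players is prescribed in advance. Worst cases range over all $N$.

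## IV. Saddle-Point ADMM

SP-ADMM keeps an auxiliary variable $z_p$, a multiplier $\lambda_p$, and a penalty $\rho_p>0$ for each player. Its local step computes the unique saddle point $x$ over $\mathcal Y$ of

$$F(x)+P_a(x_a)-P_b(x_b),\qquad P_p(x_p)=\langle\lambda_p,x_p-z_p\rangle+\tfrac{\rho_p}{2}\|x_p-z_p\|^2.\tag{3}$$

This step splits into $N$ independent games. Its optimality condition says that $(x,g)$ is a subgradient pair for $g_p=-\lambda_p-\rho_p(x_p-z_p)$. Both players then set $z_p\leftarrow\Pi_p(x_p+\lambda_p/\rho_p)$ and $\lambda_p\leftarrow\lambda_p+\rho_p(x_p-z_p)$.

## V. Multirate Saddle-Point ADMM

We keep the local step and let each player follow its own schedule. A *clock* for a player with budget $K$ is a sequence of positive pairs $(\alpha_k,\beta_k)$, $0\le k\le K$. It defines

$$h_k=\alpha_k\beta_k+\alpha_{k+1}\beta_{k+1}\ \ (k<K),\qquad h_K=\alpha_K\beta_K,$$

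$$\tau_0=\alpha_0\beta_0,\qquad \tau_k=2\alpha_k\beta_k\ \ (k\ge1),\qquad T=\sum_kh_k=\sum_k\tau_k.$$

The player divides $[0,1]$ into consecutive *epochs* $k=0,\dots,K$ of lengths $h_k/T$. In epoch $k$ it uses $z^k$, $\lambda^k$, and the penalty $\rho^k=\alpha_k/\beta_k$.

**Algorithm 1 (Multirate SP-ADMM).** The two players' epoch boundaries cut $[0,1]$ into at most $K_a+K_b+1$ intervals. Process these from left to right.

1. Solve (3) with each player's current data. Let $x(t)$ equal the solution on the current interval.
2. Each player whose epoch $k<K$ ends here computes the average $\bar x^k$ of its component of $x(t)$ over that epoch, and sets

$$\begin{aligned}
\lambda^{k+1/2}&=\lambda^k+\rho^k(\bar x^k-z^k),\\
z^{k+1}&=\Pi\big(\bar x^k+\lambda^{k+1/2}/\rho^{k+1}\big),\\
\lambda^{k+1}&=\lambda^{k+1/2}+\rho^{k+1}(\bar x^k-z^{k+1}).
\end{aligned}$$

Each player outputs $\hat z=\sum_k\tau_kz^k/T$, $\hat x=\int_0^1x(t)\,dt$, and its last-epoch average $\bar x^K$.

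We measure curvature through the value functions that a player faces when its opponent has no global constraint.

**Assumption 1.** *$F$ is $\mu_a$-strongly convex in $x_a$. If $\Lambda_a<\infty$, then $\mathcal Y_a$ is the whole space and, for every vector $c$, the function*

$$x_a\mapsto\sup_{y\in\mathcal Y_b}\big[F(x_a,y)+\langle c,y\rangle\big]$$

*is either identically $+\infty$, or finite and $\Lambda_a$-smooth. The same conditions hold for $-F$ with the players exchanged and with constants $\mu_b,\Lambda_b$.*

The assumption always holds with $\mu_p=0$ and $\Lambda_p=\infty$. Suppose that $\mathcal Y_a$ is the whole space, that $\mu_b>0$, and that $\nabla_aF$ is $L_a$-Lipschitz in $x_a$ and $L_{ab}$-Lipschitz in $x_b$. The maximizing $y$ is then $L_{ab}/\mu_b$-Lipschitz in $x_a$, and Danskin's theorem gives the standard choice

$$\Lambda_a=L_a+L_{ab}^2/\mu_b.\tag{4}$$

A clock is *$\theta$-admissible* if

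$$\alpha_{k+1}^2-\alpha_k^2\le\theta\mu h_k,\qquad\beta_{k+1}^2-\beta_k^2\le\theta h_k/\Lambda\qquad(k<K).\tag{5}$$

This condition does not involve the opponent's clock.

**Proposition 1 (Additive error).** *Let Assumption 1 hold and let both clocks be $\frac12$-admissible. Let $z^0\in\mathcal X$ and $\lambda^0=0$, and let $\mathcal X_p$ lie within distance $D_p$ of $z_p^0$. For $G_p>0$, use player $p$'s clock to define*

$$\varepsilon_p=\frac{\alpha_0^2D_p^2+\beta_0^2G_p^2}{2T}.$$

1. *Suppose that $\mathcal X\subseteq\mathcal Y$ and that every $x\in\mathcal X$ has a subgradient pair with $\|g_p\|\le G_p$. Then $\operatorname{gap}(\hat z)\le\varepsilon_a+\varepsilon_b$.*
2. *Without those two conditions, if each clock has constant $\beta_k$, then every $u\in\mathcal X\cap\mathcal Y$ satisfies*

$$F(\hat x_a,u_b)-F(u_a,\hat x_b)+\sum_pG_p\|\hat x_p-\hat z_p\|\le\varepsilon_a+\varepsilon_b.$$

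Appendix A contains the proof. Each player may independently choose any applicable row of Table I.

**Table I. Three $\frac12$-admissible clocks**

| Case | $\alpha_k$ | $\beta_k$ | Bound on $\varepsilon_p$ | Lower bound |
|---|---|---|---|---|
| Lipschitz | $G$ | $D$ | $\frac{GD}{2K+1}$ | $\frac{GD}{2K+1}$ |
| $\mu>0$ | $\frac GD+\frac{\mu k}{2}$ | $1$ | $\frac{2G^2}{\mu K(K+1)}$ | $\frac{G^2}{8\mu(K+1)^2}$ |
| $\Lambda<\infty$ | $1$ | $\frac DG+\frac{k}{2\Lambda}$ | $\frac{2\Lambda D^2}{K(K+1)}$ | $\frac{\Lambda D^2}{2(2K+1)^2}$ |

**Proposition 2 (Optimality).** *Choose a row of Table I for each player. Consider the problems of Proposition 1(1), with the constants in the chosen lower bounds prescribed and the other constants free. Every $(K_a,K_b)$-method that always returns a point of $\mathcal X$ has worst-case expected gap at least the sum of the two lower bounds, even with scalar blocks. In particular, (2) is the exact minimax gap for all $K_a,K_b\ge0$.*

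Appendix B contains the proof. Each term of (2) is the minimax error of the corresponding one-player problem. Inseparability therefore costs nothing in the Lipschitz class.

The propositions also cover smooth convex-concave payoffs on the whole space, with block constants $L_a,L_b,L_{ab}$. Regularize each player around $z_p^0$ with modulus $\varepsilon/D_p^2$, which changes the gap by at most $\varepsilon$. By (4) and the third clock, the gap is at most $3\varepsilon$ with

$$K_p=O\Big(1+\sqrt{L_pD_p^2/\varepsilon}+L_{ab}D_aD_b/\varepsilon\Big)\tag{6}$$

for both players at once. Appendix B shows that both nonconstant terms are necessary.

For the rest of this section, let $0<\mu_p<\Lambda_p<\infty$, and put

$$\delta_p=\sqrt{\mu_p/\Lambda_p},\qquad q_p=\frac{1-\delta_p}{1+\delta_p}.$$

Problem (1) then has a unique saddle point $x^*$. The *relative error* of a method is the worst case of $\mathbb E\|x^{\rm out}-x^*\|^2/\|z^0-x^*\|^2$, where $z^0$ need not be feasible. The positive constants $c_1,c_2$ below depend only on $\mu_a,\mu_b,\Lambda_a,\Lambda_b$.

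**Proposition 3 (The price is at most two).** *Consider the problems satisfying Assumption 1.*

1. *Run Algorithm 1 with $\alpha_k=\sqrt\mu\,q^{-k/2}$, $\beta_k=q^{-k/2}/\sqrt\Lambda$, and $\lambda^0=-g^0$, where $(z^0,g^0)$ is a subgradient pair. Its last-epoch averages have relative error at most $c_2(q_a^{K_a}+q_b^{K_b})$.*
2. *For each $p$, every method has relative error at least $c_1q_p^{2K_p}$, even if the opponent has no global constraint.*

Appendix C contains the proof. To reach a given accuracy, each player thus uses at most twice its unavoidable number of projections, plus a constant. By (4), the minimizer's count per digit of accuracy is $O\big(\sqrt{L_a/\mu_a+L_{ab}^2/(\mu_a\mu_b)}\big)$, however large $L_b$ is.

The next result shows that, with fixed orders, the factor two cannot be replaced by one. Let $\delta_b<\delta_a$, and define

$$r=\frac{\delta_b}{\delta_a},\qquad Q_m=\frac{1-\delta_a\tanh(m\operatorname{artanh}r)}{1+\delta_a\tanh(m\operatorname{artanh}r)}.\tag{7}$$

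**Proposition 4 (Exact trade-off).** *Consider the problems satisfying Assumption 1 in which every $f_i$ is a quadratic function of two scalars. Fix an order in which the minimizer's projections separate the maximizer's projections into runs of lengths $m_0,\dots,m_{K_a}\ge0$. The optimal relative error among all methods with this order lies between*

$$c_1\prod_lQ_{m_l}^2\qquad\text{and}\qquad c_2\prod_lQ_{m_l}^2.$$

*The upper bound is attained by a deterministic method whose only steps that couple the blocks are the projections.*

Appendix D contains the proof. We have $Q_1=q_b$, and $Q_m$ decreases to $q_a$ without reaching it. The function $m\mapsto\log(1/Q_m)$ is concave, so evenly spaced projections are best.

With $m$ maximizer projections per minimizer projection, the players' overheads relative to Proposition 3(2) are $\log q_a/\log Q_m$ and $m\log q_b/\log Q_m$. If $\delta_a\to0$, $r\to0$, and $mr\to\chi$, these converge to

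$$\coth\chi\qquad\text{and}\qquad\chi\coth\chi.$$

The first decreases in $\chi$ and the second increases. Their maximum is smallest at $\chi=1$, where it equals $\coth1$.

## VI. Examples

We evaluate the bounds analytically for the two games of [1]. In both, we include nonnegativity in the global constraints.

### A. Power Allocation Game

The local payoff is $\log(1+x_{b,i}/(\sigma_i+x_{a,i}))$. Both partial derivatives have magnitude at most $1/\sigma_i$. For the ten channels of [1], we may take $G_a=G_b=(\sum_i\sigma_i^{-2})^{1/2}<0.811$. Uniform initial allocations give $D_a=10\sqrt{0.9}$ and $D_b=20\sqrt{0.9}$, so

$$\operatorname{gap}(\hat z)\le\frac{7.7}{2K_a+1}+\frac{15.4}{2K_b+1}.$$

### B. Network Routing Game

The payoff is $\|x_a\|^2+\langle x_a,x_b\rangle$. Both global sets lie in the probability simplex, so the local constraints can be dropped. We may take $\mu_a=2$, $G_a=3$, $G_b=1$, and $D_a=D_b=\sqrt2$. The maximizer's value function is $\|c-x_b\|^2/4$, so $\Lambda_b=1/2$. The second clock for the minimizer and the third for the maximizer give

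$$\operatorname{gap}(\hat z)\le\frac{9}{K_a(K_a+1)}+\frac{2}{K_b(K_b+1)}$$

on every network, regardless of its size.

## VII. Conclusion

Multirate SP-ADMM lets the two players project at unrelated rates. It is exactly minimax optimal for Lipschitz payoffs, where inseparability is free. In the linear regime, the worst-case price for fixed projection orders lies between $\coth1$ and $2$, and (7) gives the exact trade-off for scalar quadratic blocks. We have not determined the exact price for general smooth payoffs, or whether adaptive or random orders can improve on (7).

## Appendix A: Proof of Proposition 1

We use one lemma about the game and one about a single player's updates.

**Lemma 1.** *Any subgradient pairs $(x,g)$ and $(y,\ell)$ satisfy*

$$F(y)-F(x)\le\langle\ell_a,y_a-x_a\rangle+\langle g_b,x_b-y_b\rangle-\frac{\mu_b}4\|x_b-y_b\|^2-\frac{\|g_a-\ell_a\|^2}{4\Lambda_a}.\tag{8}$$

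*They also satisfy the mirrored inequality, with the players exchanged and $F$ replaced by $-F$. If both $\Lambda_p$ are finite, then*

$$\langle g-\ell,x-y\rangle\ge\max\Big\{\sum_p\mu_p\|x_p-y_p\|^2,\ \sum_p\frac{\|g_p-\ell_p\|^2}{\Lambda_p}\Big\}.\tag{9}$$

*Proof.* Let $Z$ be the sum of the two inner products in (8). Comparing both points with $(x_a,y_b)$ gives

$$F(y)-F(x)\le Z-\tfrac{\mu_b}2\|x_b-y_b\|^2.$$

This proves (8) if $\Lambda_a=\infty$.

Otherwise, take the value function of Assumption 1 with $c=g_b$. At $x_a$, its supremum is attained at $x_b$, and $g_a$ is a subgradient. The function is therefore finite and smooth, with gradient $g_a$ at $x_a$. For every $y'\in\mathcal Y$, it follows that

$$F(y')\le F(x)+\langle g_a,y'_a-x_a\rangle-\langle g_b,y'_b-x_b\rangle+\tfrac{\Lambda_a}2\|y'_a-x_a\|^2.\tag{10}$$

Take $y'_a=x_a+(\ell_a-g_a)/\Lambda_a$ and $y'_b=y_b$. Since $F(y')\ge F(y)+\langle\ell_a,y'_a-y_a\rangle$, we obtain $F(y)-F(x)\le Z-\|g_a-\ell_a\|^2/(2\Lambda_a)$. Averaging the two bounds proves (8).

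For (9), keep this $y'_a$ and take $y'_b=y_b+(g_b-\ell_b)/\Lambda_b$. Adding (10) to its mirrored version based at $(y,\ell)$ gives

$$F(y)-F(x)\le Z-\sum_p\|g_p-\ell_p\|^2/(2\Lambda_p).$$

Exchanging the two pairs and adding proves the second bound in (9). The first is the usual strong monotonicity inequality. ∎

Let $g(t)$ be the subgradient supplied by the local step that produces $x(t)$.

**Lemma 2.** *Fix a player with a $\theta$-admissible clock, and any vectors $u,\ell$ in its space. Put $\xi(t)=x(t)-u$, $\gamma(t)=g(t)-\ell$, and*

$$\pi_k=\langle\lambda^k+\ell,z^k-u\rangle,\qquad e_k=\alpha_k(z^k-u)-\beta_k(\lambda^k+\ell),$$

$$I(t)=2\langle\xi,\gamma\rangle-\theta\mu\|\xi\|^2-\theta\|\gamma\|^2/\Lambda.$$

*Then*

$$T\int_0^1I(t)\,dt+2\sum_{k=1}^K\tau_k\pi_k+\alpha_K^2\|\bar x^K-u\|^2\le\|e_0\|^2.\tag{11}$$

*Proof.* Throughout epoch $k$, the local optimality condition gives $\alpha_k\xi+\beta_k\gamma=e_k$, whatever the opponent does. For $k<K$, expanding the squares and using (5) yields

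$$h_kI(t)\le\|e_k\|^2-\|\alpha_{k+1}\xi-\beta_{k+1}\gamma\|^2.$$

The average of $g$ over the epoch is $-\lambda^{k+1/2}$. By the multiplier update, the average of $\alpha_{k+1}\xi-\beta_{k+1}\gamma$ is therefore

$$\alpha_{k+1}(z^{k+1}-u)+\beta_{k+1}(\lambda^{k+1}+\ell).$$

Its squared norm is $\|e_{k+1}\|^2+2\tau_{k+1}\pi_{k+1}$. Jensen's inequality gives

$$T\int_{\text{epoch }k}I\le\|e_k\|^2-\|e_{k+1}\|^2-2\tau_{k+1}\pi_{k+1}.$$

In the last epoch, $h_KI\le2\alpha_K\beta_K\langle\xi,\gamma\rangle\le\|e_K\|^2-\alpha_K^2\|\xi\|^2$. Applying Jensen's inequality again and summing over the epochs proves (11). ∎

We now prove part 1. Fix $u\in\mathcal X$. Choose a minimizer subgradient $\ell_a$ at $(\hat z_a,u_b)$ and a maximizer subgradient $\ell_b$ at $(u_a,\hat z_b)$, with $\|\ell_p\|\le G_p$. Apply (8) at the first point and its mirror at the second. With $\theta=1/2$, their sum is

$$F(\hat z_a,u_b)-F(u_a,\hat z_b)\le\sum_p\Big[\tfrac12I_p(t)+\langle\ell_p,\hat z_p-u_p\rangle\Big].\tag{12}$$

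For each player, $\lambda^k$ is normal to its global set at $z^k$, including when $k=0$. Hence $\langle\lambda^k,z^k-u\rangle\ge0$ and $T\langle\ell,\hat z-u\rangle\le\sum_{k=0}^K\tau_k\pi_k$. By (11), the integral of that player's term in (12) is at most

$$\frac{\|e_0\|^2+2\tau_0\pi_0}{2T}=\frac{\alpha_0^2\|z^0-u\|^2+\beta_0^2\|\ell\|^2}{2T}\le\varepsilon_p.$$

This proves part 1.

For part 2, the clocks remain admissible when we set $\Lambda_p=\infty$. For arbitrary $\ell_p$ with $\|\ell_p\|\le G_p$, the subgradient inequalities bound

$$F(x_a(t),u_b)-F(u_a,x_b(t))+\sum_p\langle\ell_p,\hat z_p-x_p(t)\rangle$$

by the right side of (12). Integrate as before, apply Jensen's inequality, and maximize over $\ell$.

Substitution verifies (5) for the clocks of Table I. Their error bounds follow from $T=(2K+1)GD$, $T\ge\mu K(K+1)/2$, and $T\ge K(K+1)/(2\Lambda)$, respectively. ∎

## Appendix B: Proof of Proposition 2

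### A. A Set That Is Revealed One Constraint at a Time

A *cell* is a finite group of blocks. Take $M$ copies of each of the cells $j=1,\dots,n$, and independent uniform sign vectors $\sigma_j\in\{\pm1\}^M$. Let $[v]_j$ equal $\sigma_{j,l}v/\sqrt M$ on copy $l$ of cell $j$, and zero elsewhere. If $y$ is independent of $\sigma_j$, then

$$\mathbb E\big[\langle[v]_j,y\rangle^2\mid y\big]\le\|v\|^2\|y\|^2/M.\tag{13}$$

Fix $\eta>0$, a number $\zeta$, and vectors $v_j\perp w_j$ in one player's space of cell $j$. Fix also a deterministic vector $\nu_0$ supported outside the cells. Define

$$\nu_1=\nu_0+[v_1]_1,\qquad\nu_j=[w_{j-1}]_{j-1}+[v_j]_j\quad(j\ge2),$$

$$\mathcal C^t=\{x:\ \|x\|\le D,\ \langle\nu_1,x\rangle\ge\zeta,\ \langle\nu_j,x\rangle\ge-\eta\ \text{ for }2\le j\le t\}.$$

Assume that $\mathcal C^n$ contains a point of norm less than $D$.

**Lemma 3.** *Let $1\le t\le n$. Let a query $u$ depend only on $\sigma_1,\dots,\sigma_{t-1}$ and on independent randomness, and let $y$ be its projection onto $\mathcal C^t$. Then $\langle[w_j]_j,y\rangle$ for $j\ge t$, and $\langle[v_j]_j,y\rangle$ for $j>t$, have second moments $O(1/M)$, uniformly over query rules. Consequently, $y$ is also the projection onto $\mathcal C^n$ with probability $1-O(1/M)$.*

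*Proof.* For $j>t$, use (13) and $\|y\|\le D$. It remains to treat $[w_t]_t$.

Let $Lx\in\mathbb R^M$ list the inner products of $w_t$ with the components of $x$ in the copies of cell $t$. Orthogonality gives $L\nu_j=0$ for $j\le t$. By the KKT conditions, $(1+s)y-u\in\operatorname{span}(\nu_1,\dots,\nu_t)$ for some $s\ge0$. Thus $Ly$ is a positive multiple of $Lu$, and $\|Ly\|\le D\|w_t\|$.

If $Lu=0$, the inner product vanishes. Otherwise,

$$|\langle[w_t]_t,y\rangle|\le D\|w_t\|\,\frac{|\langle\sigma_t,Lu\rangle|}{\sqrt M\,\|Lu\|}.$$

Since $Lu$ is independent of $\sigma_t$, the second moment is at most $D^2\|w_t\|^2/M$. By Chebyshev's inequality, $y$ satisfies all omitted constraints with probability $1-O(1/M)$. ∎

The *truncated execution* of a method answers this player's $t$-th query using $\mathcal C^t$. By induction, each query satisfies the hypothesis of Lemma 3. As $M\to\infty$, the truncated and true executions therefore agree with probability tending to one.

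### B. The Hard Instance

First consider one player with budget $K$. Use a coordinate $x_0$, with unit vector $\mathbf e$, and $n=K$ cells with two coordinates each. Let $s_{j,l}$ be the first coordinate in copy $l$ of cell $j$. The function

$$H(x)=|x_0-1|+\sqrt{2/M}\sum_{j,l}|s_{j,l}|$$

is separable and $\sqrt{2K+1}$-Lipschitz. Take the global set $\mathcal C^K$ with

$$D=\sqrt{2K+1},\quad\nu_0=-\mathbf e,\quad\zeta=-\eta,\quad v_j=\tfrac1{\sqrt2}(1,1),\quad w_j=\tfrac1{\sqrt2}(1,-1).$$

For $K=0$, take the ball. The set contains $z^0=0$ and $x^\circ=\mathbf e+\sum_j[(0,\sqrt2)]_j$. Since $H(x^\circ)=0$, the minimum is zero.

For $K\ge1$, we have $\sum_{j=1}^K\nu_j+[w_K]_K=-\mathbf e+\sum_j[(\sqrt2,0)]_j$. Every feasible $x$ therefore satisfies

$$H(x)\ge1+\Big\langle\sum_{j=1}^K\nu_j+[w_K]_K,\,x\Big\rangle\ge1-K\eta+\langle[w_K]_K,x\rangle.$$

By Lemma 3, with probability tending to one, the last inner product is at least $-\eta$ at all oracle answers. Then $H\ge1-(K+1)\eta$ on the convex hull of the answers and $0$. The same bound holds for $K=0$, since $H(0)=1$.

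The output must lie in this hull. Indeed, replace the global set by the hull and keep the random seed. The problem stays in the class and no answer changes. The same output must therefore be feasible for the hull. Letting $M\to\infty$ and then $\eta\to0$, the worst-case expected error is at least one.

For general $G$ and $D$, use

$$h(x)=\frac{GD}{2K+1}\,H\big(\sqrt{2K+1}\,x/D\big)$$

and rescale the set. This gives the first lower bound in Table I. The other two follow from modifications of $h$.

- For the second row, construct $h$ with Lipschitz constant $G'=G(2K+1)/(2K+2)$ and radius $D=G/(\mu(2K+2))$, and add $\frac\mu2\|x\|^2$. Subgradients on the set have norm at most $G$. The error is at least $G'D/(2K+1)-\mu D^2/2=G^2/(8\mu(K+1)^2)$.
- For the third row, take $G=\Lambda D/(2K+1)$ and replace $h$ by its $\Lambda$-smooth Moreau envelope. The envelope is separable and lies between $h-G^2/(2\Lambda)$ and $h$. The error is at least $\Lambda D^2/(2(2K+1)^2)$.

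For two players, take $F=h_a(x_a)-h_b(x_b)$ with independent signs, adding dummy coordinates to equalize the numbers of blocks. The gap is the sum of the two errors. For each player, the opponent's signs are independent randomness in Lemma 3, so the lower bounds add. ∎

For (6), the third row gives the term containing $L_p$. For the other term, write $h$ as the maximum of $L_{ab}\langle x_b,\,x_a-D_a\mathbf e/\sqrt{2K_a+1}\rangle$ over a box of Euclidean radius $D_b=G/L_{ab}$. This bilinear game has value zero, so its worst-case gap is at least $L_{ab}D_aD_b/(2K_a+1)$. The maximizer's bound is symmetric.

## Appendix C: Proof of Proposition 3

### A. Upper Bound

The clocks satisfy (5) with $\theta=1$, because $1-q=\delta(1+q)$. Summing the geometric series gives $T=(1+\delta)q^{-K}-1$. Hence $T\ge\delta q^{-K}$ and $\alpha_K^2/T\ge\mu/2$.

Since $F$ is finite on the whole space, there is a subgradient pair $(x^*,g^*)$ with $-g_p^*$ normal to $\mathcal X_p$ at $x_p^*$. Apply Lemma 2 with $u=x^*$ and $\ell=g^*$. Monotonicity of normal cones gives $\pi_k\ge0$ for $k\ge1$, and (9) gives $I_a(t)+I_b(t)\ge0$. Dividing each instance of (11) by its $T$ and adding yields

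$$\sum_p\frac{\mu_p}2\|\bar x_p^{K_p}-x_p^*\|^2\le\sum_p\frac{q_p^{K_p}}{\delta_p}\|e_{p,0}\|^2.$$

By (9), $\|g^0-g^*\|\le\max_p\Lambda_p\,\|z^0-x^*\|$. Thus $\|e_{p,0}\|$ is at most a constant times $\|z^0-x^*\|$, which proves part 1.

### B. Lower Bound

Here and in Appendix D, we rescale each player's variable so that $\mu_p=\delta_p$ and $\Lambda_p=1/\delta_p$. This changes relative errors by constant factors only.

A scalar block with quadratic part $\frac12Ax_a^2+Cx_ax_b-\frac12Bx_b^2$ satisfies Assumption 1 exactly when

$$A\ge\delta_a,\quad B\ge\delta_b,\quad\tilde A:=A+\frac{C^2}B\le\frac1{\delta_a},\quad\tilde B:=B+\frac{C^2}A\le\frac1{\delta_b}.\tag{14}$$

A displacement $\xi$ changes the subgradients by $\gamma_a=A\xi_a+C\xi_b$ and $\gamma_b=B\xi_b-C\xi_a$. For any group of blocks, put $J_p(\xi)=\langle\xi_p,\gamma_p\rangle$. Then $J_a+J_b\ge\delta_*\|\xi\|^2$, where $\delta_*=\min_p\delta_p$.

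**Lemma 4.** *Let $K=K_b$. Take $K+1$ cells of homogeneous quadratic blocks satisfying (14), with a subgradient pair $(\xi^j,\gamma^j)$ in cell $j$. Put $v_j=(\gamma_b^j+\xi_b^j)/2$ and $w_j=(\gamma_b^j-\xi_b^j)/2$. Suppose that*

$$v_j\perp w_j,\qquad\|v_1\|=1,\qquad\|w_j\|=\|v_{j+1}\|\quad(j\le K),$$

*and that $w_{K+1}$, $\xi_a^{K+1}$, and $\gamma_a^{K+1}$ vanish. The relative error is at least $\delta_*\|v_{K+1}\|^2$ in each of the following cases.*

1. *All $\xi_a^j$ and $\gamma_a^j$ vanish, the method is arbitrary, and $\mathcal X_a$ is the whole space.*
2. *The order is fixed and, with cell $j\le K$ assigned to the $j$-th maximizer projection, the values $J_a(\xi^j)$ sum to zero over each run.*

*Proof.* Replicate the cells as in Appendix B. Put $z^0=0$, $x^\circ=\sum_j[\xi^j]_j$, and $g^\circ=\sum_j[\gamma^j]_j$. By linearity, $(x^\circ,g^\circ)$ is a subgradient pair. Since $J_b(\xi^j)=\|v_j\|^2-\|w_j\|^2$, telescoping gives $\delta_*\|x^\circ\|^2\le\langle g^\circ,x^\circ\rangle=1$.

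Take $\mathcal X_b=\mathcal C^{K+1}$ with $\nu_0=0$, $\zeta=1$, and $D>\|x^\circ\|$. Then

$$\sum_{j\ge1}\nu_j=g_b^\circ,\qquad\langle\nu_1,x_b^\circ\rangle=1,\qquad\langle\nu_j,x_b^\circ\rangle=0\quad(j\ge2).$$

In case 2, let $\mathcal X_a$ be the ball of radius $D$ with the constraints $\langle\nu'_l,x_a\rangle\ge-\eta$, where $\nu'_l=\sum_{j\in\text{run }l}[\gamma_a^j]_j$. These normals sum to $g_a^\circ$ and are orthogonal to $x_a^\circ$.

In both cases, $x^\circ$ is feasible and $\langle g^\circ,x-x^\circ\rangle\ge-O(\eta)$ for all feasible $x$, uniformly in $M$. Combining this with $\langle g^*,x^\circ-x^*\rangle\ge0$ and strong monotonicity gives $\|x^*-x^\circ\|^2=O(\eta)$.

Consider the truncated execution. In case 2, also answer the minimizer query following run $l$ using only the ball and $\nu'_0,\dots,\nu'_l$. This answer is independent of all later signs. By (13), it satisfies the omitted constraints with probability $1-O(1/M)$. Lemma 3 still applies to the maximizer queries. The true and truncated executions therefore agree with probability tending to one.

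The truncated output is independent of $\sigma_{K+1}$. Consider the span of its component in the last cell. By (13), the squared distance from $[\xi^{K+1}]_{K+1}$ to this span tends in probability to $\|\xi^{K+1}\|^2=\|v_{K+1}\|^2$. This distance is a lower bound on the distance from the output to $x^\circ$. Letting $M\to\infty$ and then $\eta\to0$ proves the lemma. ∎

By symmetry, it suffices to prove part 2 for $p=b$. For $j\le K$, use two blocks with $A=1$, $C=0$, and $B=\delta_b,\ 1/\delta_b$. Take $\xi_a^j=0$ and $\xi_b^j$ proportional to $(1,\delta_b)$. Then $\gamma_b^j$ is the same multiple of $(\delta_b,1)$, so $v_j\perp w_j$ and $\|w_j\|=q_b\|v_j\|$.

For the last cell, use $A=B=1$, $C=0$, and $\xi_a=0$. After scaling the points to match consecutive norms, case 1 of Lemma 4 gives the lower bound $\delta_*q_b^{2K_b}$. ∎

## Appendix D: Proof of Proposition 4

Write $\delta=\delta_a$ and $q=q_a$. For positive weights $s=(s_a,s_b)$, define the quadratic form $V_s=s_aJ_a+s_bJ_b$. Let $s'$ be obtained by raising $s_p$ by $\Delta\ge0$. We call this raise *valid* if

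$$V_{s'}(\xi)\ge\tfrac\Delta4\|\xi_p+\gamma_p\|^2\qquad\text{for all }\xi.\tag{15}$$

We first find valid raises. We then show that one projection implements a valid raise. Finally, we build a hard instance from the cases of equality.

### A. Valid Raises

Consider one block and a number $R$ with $\delta\tilde B\le R\le B/\delta$. Define $\varphi,\psi$ by

$$\xi_b=(\psi+\varphi)/\sqrt R,\qquad\gamma_b=\sqrt R\,(\psi-\varphi).$$

We claim that

$$J_b=\psi^2-\varphi^2,\qquad J_a\ge\varphi^2/q-q\psi^2,\tag{16}$$

with equality if $\delta\tilde B=R=B/\delta$.

The formula for $J_b$ is immediate. For every real $e$, we have $A\xi_a^2\ge2eC\xi_a-e^2C^2/A$. Since $C\xi_a=B\xi_b-\gamma_b$, this gives

$$\begin{aligned}
J_a&\ge B(\xi_b+e)^2-\tilde Be^2-(\xi_b+2e)\gamma_b\\
&\ge\delta R(\xi_b+e)^2-Re^2/\delta-(\xi_b+2e)\gamma_b.
\end{aligned}$$

Put $y=\delta R\xi_b-\gamma_b=\sqrt R\big((1+\delta)\varphi-(1-\delta)\psi\big)$. The maximum of the last line over $e$ is

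$$y\xi_b+\frac{\delta y^2}{R(1-\delta^2)}=\varphi^2/q-q\psi^2.$$

In the stated equality case, $C\ne0$ and both inequalities are equalities at $e=A\xi_a/C$. This proves (16).

*Minimizer raises.* By (14), $\delta\tilde A\le1\le A/\delta$. We can therefore apply (16) with the players exchanged and $R=1$. Normalize $s_b=1$. In each block, the slack in (15) is

$$s_a\psi^2-s'_a\varphi^2+J_b\ge(s_a-q)\psi^2+(1/q-s'_a)\varphi^2.$$

Thus every minimizer raise that starts and ends with $s_b/s_a\in[q,1/q]$ is valid.

Taking $\Delta=0$ shows that $V_s\ge0$ for these ratios. Since $V_{(1,1)}$ is positive definite, so is $V_s$ whenever $s_b/s_a\in(q,1/q)$.

*Maximizer raises.* Define an increasing bijection $\Gamma$ of $(q,1/q)$ by

$$\omega(\Gamma(t))=\Big(\frac{1+r}{1-r}\Big)^2\omega(t),\qquad\omega(t)=\frac{t-q}{1/q-t}.\tag{17}$$

We show that the raise from $(1,t)$ to $(1,\Gamma(t))$ is valid. With $v=(\gamma_b+\xi_b)/2$ and $w=(\gamma_b-\xi_b)/2$, its slack is

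$$J_a+t\|v\|^2-\Gamma(t)\|w\|^2.\tag{18}$$

By (14), $\tilde B/B=\tilde A/A\le\delta^{-2}$, $\delta\tilde B\le1/r$, and $B/\delta\ge r$. Each block therefore admits a choice of $R\in[r,1/r]$ in (16). Put

$$h=\frac{\Gamma(t)-t}2,\quad U=\frac1q-t-h,\quad W=t+h-q,\quad S_R=\frac{R^{-1}+R}2,\quad S'_R=\frac{R^{-1}-R}2.$$

By (16), the block's contribution to (18) is at least

$$(U-hS_R)\varphi^2+(W-hS_R)\psi^2-2hS'_R\varphi\psi.\tag{19}$$

Equation (17) reads

$$\frac{(U+h)(W+h)}{(U-h)(W-h)}=\frac{S_r+1}{S_r-1},$$

which is equivalent to $UW+h^2=hS_r(U+W)$. Hence $(U-hS_r)(W-hS_r)=h^2(S'_r)^2$. Both factors are positive, because $h<\min(U,W)$. Since $S_R\le S_r$ and $|S'_R|\le S'_r$, the form (19) is positive semidefinite, and the raise is valid. The form is singular at $R=r$ and $R=1/r$.

Finally, $\omega\big(\frac{1+\delta y}{1-\delta y}\big)=q\frac{1+y}{1-y}$ for $|y|<1$. Thus $\Gamma$ adds $2\operatorname{artanh}r$ to $\operatorname{artanh}y$, and its $m$-th iterate satisfies

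$$\Gamma^m(Q_m)=1/Q_m,\qquad(\Gamma^m)'(Q_m)=Q_m^{-2}.\tag{20}$$

For the second identity, logarithmic differentiation of (17) gives

$$(\Gamma^m)'(t)=\frac{(\Gamma^m(t)-q)(1/q-\Gamma^m(t))}{(t-q)(1/q-t)},$$

which equals $t^{-2}$ when $\Gamma^m(t)=1/t$.

### B. Upper Bound

The method maintains a subgradient pair $(x,g)$ and weights $s$. To implement a valid raise for player $p$, it computes $d=\Pi_p(x_p-g_p)-x_p$. It then adds to $x$ the minimizer $\xi^\circ$ of

$$\Psi(\xi)=V_{s'}(\xi)-\Delta\langle d,\xi_p+\gamma_p\rangle+\Delta\|d\|^2.$$

The weight ratios will stay in $(q,1/q)$, so this is a strictly convex quadratic that separates over the blocks. By (15), $\Psi\ge0$ everywhere.

Now take $\xi=x^*-x$, so that $\gamma=g^*-g$. The vector $-g_p-d$ is normal to $\mathcal X_p$ at $x_p+d$, and $-g_p^*$ is normal at $x_p^*$. Hence $\langle d-\xi_p,\gamma_p-d\rangle\ge0$, which gives

$$V_s(\xi)\ge\Psi(\xi)=\Psi(\xi^\circ)+V_{s'}(\xi-\xi^\circ)\ge V_{s'}(\xi-\xi^\circ).$$

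Thus $V_s(x^*-x)$ never increases.

Suppose that $K_a\ge1$. Start at $x=z^0$ with $s=(1,Q_{m_0})$. By (20), run $l$ moves $s_b/s_a$ from $Q_{m_l}$ to $1/Q_{m_l}$. The following minimizer projection resets the ratio to $Q_{m_{l+1}}$. At the last minimizer projection, reset it to $1$ instead and stop.

At that point $s_a=s_b=Q_{m_0}\prod_{l<K_a}Q_{m_l}^{-2}$, and

$$s_b\delta_b\|x-x^*\|^2\le V_{(1,Q_{m_0})}(x^*-z^0).$$

By (14), the right side is at most a constant times $\|z^0-x^*\|^2$. Every $Q_m$ lies in $(q,1]$, so the factor $Q_{m_0}$ and the omitted last run affect only the constant. For the same reason, returning $z^0$ suffices when $K_a=0$.

### C. Lower Bound

In a run of length $m$, assign the values $t=Q_m,\Gamma(Q_m),\dots,\Gamma^{m-1}(Q_m)$ to its successive projections. For each projection, form a cell of two blocks with

$$A=\delta,\qquad B=\delta R,\qquad C=\sqrt{(1-\delta^2)R},\qquad R\in\{r,1/r\}.$$

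These blocks have $\tilde A=1/\delta$ and $\tilde B=R/\delta$. They satisfy (14) and give equality in (16).

Let $(\varphi,\psi)$ be a nonzero null vector of (19) at $R=r$. Use it in the first block, and use $(-\varphi,\psi)$ in the second. Since $C\ne0$, each choice determines $\xi_a$. The cell then makes (18) vanish at its assigned $t$. Moreover,

$$\|\xi_b\|^2=\frac{(\psi+\varphi)^2}r+r(\psi-\varphi)^2=\|\gamma_b\|^2,$$

so $v\perp w$.

With the cell held fixed, (18) is a nonnegative function of $t\in(q,1/q)$. Its derivative therefore vanishes at the assigned value:

$$\|v\|^2=\Gamma'(t)\|w\|^2.$$

In particular, both $v$ and $w$ are nonzero. Append the last cell used in Appendix C, and scale the points so that $\|v_1\|=1$ and $\|w_j\|=\|v_{j+1}\|$.

For a nonempty run of length $m$, the chain rule and (20) give $\|w_{\rm last}\|^2=Q_m^2\|v_{\rm first}\|^2$. Since (18) vanishes in each cell, summing over the run gives

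$$\sum_jJ_a(\xi^j)=Q_m^{-1}\|w_{\rm last}\|^2-Q_m\|v_{\rm first}\|^2=0.$$

Case 2 of Lemma 4 therefore applies. As $Q_0=1$, we have $\|v_{K_b+1}\|^2=\prod_lQ_{m_l}^2$, which proves the lower bound. ∎
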